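\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{proposition}[definition]{Proposition}
\theoremstyle{definition}
\newtheorem*{example}{Example}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\ox}{\otimes}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Ups}{\Upsilon}
\newcommand{\hUps}{\widehat{\Upsilon}}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}

\title{Activated no-signalling-assisted zero-error communication:\\ a short proof of the one-shot capacity formula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

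\begin{abstract}
We give a short proof of the theorem of Duan and Wang that the \emph{one-shot activated no-signalling-assisted zero-error capacity} of a finite-dimensional quantum channel is given by a semidefinite program. The original converse uses the dual program, strong duality and a multiplicativity lemma. We replace all three by one observation: the average of the blocks in which the borrowed noiseless channel has equal input and output is already feasible for the target program. For achievability we keep the construction of Duan and Wang, arranged so that it covers all noiseless channels with at least two symbols at once. The same argument also proves the extension to nonzero error due to Wang, Fang and Tomamichel.
\end{abstract}

\section{Introduction}

Zero-error information theory asks how many messages a noisy channel can carry when the receiver may never be wrong. The question goes back to Shannon~\cite{Shannon}, and semidefinite programs (SDPs) entered the subject with the upper bound of Lov\'asz~\cite{Lovasz}. The answer depends on the correlations shared by the sender and the receiver. Entanglement, for example, can help even when the channel is classical~\cite{CLMW10}.

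With arbitrary no-signalling (NS) correlations, the one-shot problem has an exact solution. Cubitt, Leung, Matthews and Winter~\cite{CLMW11} expressed it as a linear program for classical channels, and Duan and Winter~\cite{DuanWinter} as an SDP $\Ups$ for quantum channels. Building on ideas of~\cite{Acin,WinterYang}, Duan and Wang~\cite{DuanWang} then let the parties borrow a noiseless classical channel, whose capacity is subtracted afterwards. Their main theorem identifies this \emph{activated} capacity with the logarithm of an SDP $\hUps$, obtained from $\Ups$ by relaxing one equality to an inequality.

Duan and Wang prove achievability by constructing a feasible point. For the converse they pass to the dual of $\hUps$, invoke strong duality, and show that $\hUps$ is multiplicative when one factor is a noiseless classical channel. Wang, Fang and Tomamichel~\cite{WFT} follow the same route, again through a dual SDP, for communication with nonzero error. The later papers~\cite{OTB,LiLi} take their activation results from these two sources. We know of no earlier proof that avoids duality.

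In this paper we prove the theorem directly from the constraints of the two programs, using only that sums, tensor products, partial traces and diagonal blocks of positive semidefinite matrices are positive semidefinite. Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:main} contains the proof and compares it with the original. In Section~\ref{sec:eps} we observe that it also applies to any error tolerance below one.

\section{Zero-error communication with no-signalling assistance}\label{sec:prelim}

All spaces are finite-dimensional, and logarithms are to base two. Let $\cN(\rho)=\sum_k E_k\rho E_k^\dagger$ be a quantum channel with output space $B$, and let $A$ be a copy of its input space. The space $K=\operatorname{span}\{E_k\}$ is called the non-commutative bipartite graph of $\cN$. We write $J=\sum_{a,b}\ket{a}\!\bra{b}\ox\cN(\ket{a}\!\bra{b})$ for the Choi matrix on $A\ox B$, and $P$ for the projection onto its support, which depends only on $K$.

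The program of Duan and Winter, in the variables $S$ on $A$ and $U$ on $A\ox B$, is
\begin{equation}\label{eq:U}
\begin{split}
\Ups(K)=\max\ &\tr S\\
\text{s.t. }&0\le U\le S\ox\one_B,\\
&\tr_A U=\one_B,\\
&\tr P(S\ox\one_B-U)=0.
\end{split}
\end{equation}
The largest number of messages that one use of $\cN$ transmits perfectly with quantum NS assistance is $\lfloor\Ups(K)\rfloor$~\cite[Theorem~1]{DuanWinter}. This is also the starting point of~\cite{DuanWang}, and it serves here only to give $\Ups$ its operational meaning. As in~\cite{DuanWang}, we take the one-shot capacity to be
\[
\cM_{0,\mathrm{NS}}(K)=\log\Ups(K).
\]
We shall treat the rounded quantity $\log\lfloor\Ups(K)\rfloor$ as well.

The noiseless classical channel on $\ell$ symbols is $\cI_\ell(\rho)=\sum_{j\in\mathbb Z_\ell}\bra{j}\rho\ket{j}\,\proj{j}$, and its graph is denoted by $\Delta_\ell$. Its Choi matrix is the projection $D=\sum_j\proj{jj}$ on $X\ox Y$, where $X=Y=\mathbb C^\ell$. Thus $\cN\ox\cI_\ell$ has graph $K\ox\Delta_\ell$, Choi matrix $J\ox D$ and support projection $P\ox D$.

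\section{One-shot activated communication}\label{sec:main}

\subsection{The capacity formula}

\begin{definition}[\cite{DuanWang}]
The one-shot activated NS-assisted zero-error capacity of a channel with graph $K$ is
\begin{equation}\label{eq:def}
\cM^a_{0,\mathrm{NS}}(K)=\sup_{\ell\ge1}\bigl[\cM_{0,\mathrm{NS}}(K\ox\Delta_\ell)-\log\ell\bigr].
\end{equation}
\end{definition}

The relaxed program of Duan and Wang is
\begin{equation}\label{eq:hU}
\begin{split}
\hUps(K)=\max\ &\tr S\\
\text{s.t. }&0\le U\le S\ox\one_B,\\
&\tr_A U\le\one_B,\\
&\tr P(S\ox\one_B-U)=0.
\end{split}
\end{equation}
For any state $\rho$, the pair $(\rho,\rho\ox\one_B)$ is feasible for both~\eqref{eq:U} and~\eqref{eq:hU}, so both values are at least $1$. Both maxima are attained, because the feasible sets are closed and bounded: the identity $\tr_BJ=\one_A$ and the constraints give $\tr S=\tr J(S\ox\one_B)=\tr JU\le\dim A\,\dim B$.

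The following statement contains Theorem~3 of~\cite{DuanWang} and the stronger identity recorded there after Lemma~4.

\begin{theorem}[Duan and Wang]\label{thm:main}
Let $K$ be the non-commutative bipartite graph of a finite-dimensional quantum channel. Then
\begin{equation}\label{eq:main}
\Ups(K\ox\Delta_\ell)\le\ell\,\hUps(K)\quad\text{for all }\ell\ge1,\qquad\text{with equality for all }\ell\ge2.
\end{equation}
Consequently,
\begin{equation}\label{eq:cap}
\cM^a_{0,\mathrm{NS}}(K)=\log\hUps(K).
\end{equation}
Eq.~\eqref{eq:cap} also holds if $\log\lfloor\Ups\rfloor$ is used in place of $\log\Ups$ in Eq.~\eqref{eq:def}.
\end{theorem}

\begin{proof}
The borrowed channel is classical, so we write the program for $\Ups(K\ox\Delta_\ell)$ in blocks. Let $(\mathbf S_{AX},\mathbf U_{AXBY})$ be feasible for it, and put $S_i=\bra{i}_X\mathbf S\ket{i}_X$ and $U_{i,j}=\bra{ij}_{XY}\mathbf U\ket{ij}_{XY}$. Taking diagonal blocks of the first two constraints in~\eqref{eq:U}, and expanding the third, we get
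\begin{align}
&0\le U_{i,j}\le S_i\ox\one_B&&\text{for all }i,j,\label{eq:a}\\
&\textstyle\sum_i\tr_AU_{i,j}=\one_B&&\text{for all }j,\label{eq:b}\\
&\textstyle\sum_j\tr P(S_j\ox\one_B-U_{j,j})=0.\label{eq:c}
\end{align}
In the other direction, any solution of \eqref{eq:a}--\eqref{eq:c} gives the feasible pair $\mathbf S=\sum_iS_i\ox\proj{i}$, $\mathbf U=\sum_{i,j}U_{i,j}\ox\proj{ij}$. Hence $\Ups(K\ox\Delta_\ell)$ is the maximum of $\sum_j\tr S_j$ subject to \eqref{eq:a}--\eqref{eq:c}.

\smallskip
\emph{Achievability.} Let $\ell\ge2$, so that $j+1\ne j$ in $\mathbb Z_\ell$. Take $(S,U)$ optimal for~\eqref{eq:hU}, and put $R=(\one_B-\tr_AU)/\tr S$. Since $\tr S\ge1$, we have $0\le R\le\one_B$. For every $j$ set
\begin{equation}\label{eq:fill}
S_j=S,\qquad U_{j,j}=U,\qquad U_{j+1,j}=S\ox R,
\end{equation}
and let all other blocks be zero. Then \eqref{eq:a} holds because $0\le S\ox R\le S\ox\one_B$, Eq.~\eqref{eq:b} is the definition of $R$, and every term of~\eqref{eq:c} vanishes. The objective value is $\ell\,\hUps(K)$.

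\smallskip
\emph{Converse.} Let $\ell\ge1$, and take any solution of \eqref{eq:a}--\eqref{eq:c}. Dropping the positive semidefinite terms with $i\ne j$ from~\eqref{eq:b} leaves $\tr_AU_{j,j}\le\one_B$. Together with \eqref{eq:a} and~\eqref{eq:c}, this says that the average
\begin{equation}\label{eq:avg}
\Bigl(\frac1\ell\sum_jS_j,\ \frac1\ell\sum_jU_{j,j}\Bigr)
\end{equation}
is feasible for~\eqref{eq:hU}. Therefore $\sum_j\tr S_j\le\ell\,\hUps(K)$.

\smallskip
This proves~\eqref{eq:main}, and hence~\eqref{eq:cap}. Rounding down does not change the supremum in~\eqref{eq:def}, since $\lfloor\ell\,\hUps(K)\rfloor/\ell\to\hUps(K)$ as $\ell\to\infty$.
\end{proof}

The next example, taken from~\cite{DuanWinter,DuanWang}, shows that equality in~\eqref{eq:main} can fail for $\ell=1$.

\begin{example}
Consider the classical-quantum channel with the two output states $\alpha\ket0\pm\beta\ket1$, where $\alpha>\beta>0$ and $\alpha^2+\beta^2=1$. Here $\Ups(K)=1$~\cite{DuanWinter}. The pair $S=\one_A/(2\alpha^2)$, $U=P/(2\alpha^2)$ has $\tr_AU=\operatorname{diag}(1,\beta^2/\alpha^2)$ and is feasible for~\eqref{eq:hU}. Thus $\hUps(K)\ge1/\alpha^2>1$.
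\end{example}

\subsection{Comparison with the original proof}

The simplification lies in the converse. In~\cite{DuanWang} it takes four steps:
\begin{enumerate}
\item relax $\Ups(K\ox\Delta_\ell)$ to $\hUps(K\ox\Delta_\ell)$;
\item derive the dual SDP of $\hUps$;
\item apply strong duality to obtain a dual certificate for $\hUps(K)$;
\item tensor it with a certificate for $\Delta_\ell$ and verify the dual constraints for the product.
\end{enumerate}
The last step is the upper bound in their Lemma~4, which states that $\hUps(K\ox\Delta_\ell)=\ell\,\hUps(K)$. The average~\eqref{eq:avg} replaces all four steps. Neither the dual program nor the quantity $\hUps(K\ox\Delta_\ell)$ occurs in our proof.

The operator $S\ox R$ in~\eqref{eq:fill} is due to Duan and Wang, and for $\ell=2$ the feasible point~\eqref{eq:fill} is exactly theirs. In their paper, larger $\ell$ is covered by a second construction, which is designed for noisy helpers~\cite[Proposition~5]{DuanWang}. Our only change is to place $S\ox R$ on a shifted diagonal, which handles every $\ell\ge2$ with the same check. Passing to the diagonal blocks of a classical register and averaging over labels are both standard devices for NS codes; see~\cite{CLMW11,Matthews,DuanWinter}. Our contribution is to notice that, applied to the borrowed channel, they give the entire converse.

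\section{Activated communication with nonzero error}\label{sec:eps}

The argument uses the last constraint of~\eqref{eq:U} only as a linear condition on the average~\eqref{eq:avg}, so it carries over to nonzero error. For $0\le\varepsilon<1$, define $\Ups_\varepsilon(\cN)$ and $\hUps_\varepsilon(\cN)$ by replacing the last constraint of \eqref{eq:U} and~\eqref{eq:hU}, respectively, with
\[
\tr JU\ge(1-\varepsilon)\tr S.
\]
Dividing the variables by $\tr S$ turns these into the programs (7) and~(6) of~\cite{WFT}. In the conventions of that paper, $\log\Ups_\varepsilon$ is the one-shot NS-assisted $\varepsilon$-error capacity, and $\log\hUps_\varepsilon$ is the converse bound of Matthews and Wehner~\cite{MW}. We recover~\cite[Theorem~2]{WFT} as follows.

\begin{proposition}
For every finite-dimensional channel $\cN$, every $0\le\varepsilon<1$ and every $\ell\ge1$, we have $\Ups_\varepsilon(\cN\ox\cI_\ell)\le\ell\,\hUps_\varepsilon(\cN)$, with equality if $\ell\ge2$. In particular,
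\[
\sup_{\ell\ge1}\bigl[\log\Ups_\varepsilon(\cN\ox\cI_\ell)-\log\ell\bigr]=\log\hUps_\varepsilon(\cN).
\]
\end{proposition}

\begin{proof}
The pair $(\rho,\rho\ox\one_B)$ is still feasible, and every feasible pair satisfies $(1-\varepsilon)\tr S\le\tr JU\le\dim A\,\dim B$. So the maxima are again attained and at least $1$. The block form of $\Ups_\varepsilon(\cN\ox\cI_\ell)$ consists of \eqref{eq:a}, \eqref{eq:b} and
\begin{equation}\label{eq:ceps}
\sum_j\tr JU_{j,j}\ge(1-\varepsilon)\sum_j\tr S_j.
\end{equation}
For $\ell\ge2$, apply~\eqref{eq:fill} to an optimal pair for $\hUps_\varepsilon(\cN)$. The resulting blocks satisfy \eqref{eq:a} and~\eqref{eq:b} as before, and \eqref{eq:ceps} term by term, with objective value $\ell\,\hUps_\varepsilon(\cN)$. Conversely, for any $\ell\ge1$, Eq.~\eqref{eq:ceps} divided by $\ell$ is the error constraint for the average~\eqref{eq:avg}. The other two constraints hold as before, so this average is feasible for $\hUps_\varepsilon(\cN)$.
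\end{proof}

\section{Discussion}

The block form shows why activation relaxes exactly one constraint. A block $U_{i,j}$ with $i\ne j$ describes a transition that the noiseless channel never makes. It is therefore absent from the error condition~\eqref{eq:c}, but it still counts in the normalisation~\eqref{eq:b}, where it acts as a slack variable for the inequality $\tr_AU_{j,j}\le\one_B$. One such block for each $j$ is enough, and one bit provides it.

The proof depends on the helper being classical, and it gives no upper bound on $\hUps(K\ox K)$ for a general quantum channel. It therefore does not address the search for a single-letter formula for the asymptotic NS-assisted zero-error capacity. Recent upper bounds on that capacity can be found in~\cite{LiLi}.

\begin{thebibliography}{99}

\bibitem{Shannon} C.~E. Shannon. The zero error capacity of a noisy channel. \emph{IRE Trans. Inf. Theory} 2(3):8--19, 1956.

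\bibitem{Lovasz} L.~Lov\'asz. On the Shannon capacity of a graph. \emph{IEEE Trans. Inf. Theory} 25(1):1--7, 1979.

\bibitem{CLMW10} T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter. Improving zero-error classical communication with entanglement. \emph{Phys. Rev. Lett.} 104:230503, 2010.

\bibitem{CLMW11} T.~S. Cubitt, D.~Leung, W.~Matthews and A.~Winter. Zero-error channel capacity and simulation assisted by non-local correlations. \emph{IEEE Trans. Inf. Theory} 57(8):5509--5523, 2011.

\bibitem{DuanWinter} R.~Duan and A.~Winter. No-signalling-assisted zero-error capacity of quantum channels and an information theoretic interpretation of the Lov\'asz number. \emph{IEEE Trans. Inf. Theory} 62(2):891--914, 2016. arXiv:1409.3426.

\bibitem{Acin} A.~Ac\'in, R.~Duan, D.~E. Roberson, A.~B. Sainz and A.~Winter. A new property of the Lov\'asz number and duality relations between graph parameters. \emph{Discrete Appl. Math.} 216:489--501, 2017.

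\bibitem{WinterYang} A.~Winter and D.~Yang. Potential capacities of quantum channels. \emph{IEEE Trans. Inf. Theory} 62(3):1415--1424, 2016.

\bibitem{DuanWang} R.~Duan and X.~Wang. Activated zero-error classical communication over quantum channels assisted with quantum no-signalling correlations. arXiv:1510.05437, 2015. Numbering follows the version of December 2017.

\bibitem{WFT} X.~Wang, K.~Fang and M.~Tomamichel. On converse bounds for classical communication over quantum channels. arXiv:1709.05258, 2017.

\bibitem{OTB} A.~Oufkir, M.~Tomamichel and M.~Berta. Error exponent of activated non-signaling assisted classical-quantum channel coding. arXiv:2410.01084, 2024.

\bibitem{LiLi} X.~Li and Y.~Li. Multiplicative semidefinite programming upper bounds on quantum no-signalling-assisted zero-error capacity. arXiv:2610.21071, 2026.

\bibitem{Matthews} W.~Matthews. A linear program for the finite block length converse of Polyanskiy--Poor--Verd\'u via nonsignaling codes. \emph{IEEE Trans. Inf. Theory} 58(12):7036--7044, 2012.

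\bibitem{MW} W.~Matthews and S.~Wehner. Finite blocklength converse bounds for quantum channels. \emph{IEEE Trans. Inf. Theory} 60(11):7317--7329, 2014.

\end{thebibliography}

\end{document}
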